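\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\mean}{\mathfrak m}

\begin{document}

\title{\bf A classification of local $G$-functions and a converse of Ostrowski's eigenvalue inclusion theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $G$-function assigns to a matrix radii for which the conclusion of the Ger\v{s}gorin circle theorem holds. We call it local if the $k$-th radius is a symmetric function of the nonzero pairs $(|a_{k,j}|,|a_{j,k}|)$, $j\ne k$, the same function being used for every $k$ and every order. We determine all local $G$-functions, with no regularity assumption: they are the majorants of an entropy formula containing one real parameter and one antisymmetric function. Among the radii that ignore how row entries are paired with column entries, the minimal $G$-functions are exactly the weighted products of two dual H\"older norms. Under homogeneity and a mild boundedness condition, only Ostrowski's two-parameter family remains. Radii that use the pairing give new inclusion regions, which on suitable matrices are smaller than all H\"older regions by an arbitrarily large factor. The unpaired classification is extended to tensors. In contrast, if the order is prescribed together with the diagonal and the deleted absolute row and column sums, membership in the exact inclusion region is NP-hard.

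\vskip.5cm
{\it AMS classification (2020):} 15A18, 15A42, 15A69, 15B48, 65F15
\end{abstract}

\tableofcontents

\section{Introduction}

Two classical theorems locate the spectrum $\sigma(A)$ of $A=[a_{i,j}]\in\mathbb C^{n\times n}$ by inspecting one index at a time. Write
\[
r_k(A)=\sum_{j\ne k}|a_{k,j}|,\qquad c_k(A)=\sum_{j\ne k}|a_{j,k}|.
\]

{\bf Ger\v{s}gorin Circle Theorem \cite{Ger}:}\medskip

{\it Every $\lambda\in\sigma(A)$ satisfies $|\lambda-a_{k,k}|\le r_k(A)$ for some $k$.}\bigskip

Ostrowski \cite{Os51} showed that $r_k$ may be replaced by $r_k^\alpha c_k^{1-\alpha}$, $0\le\alpha\le1$. He later added a second parameter \cite{Os61} (see also \cite[Section 6]{Song}).\bigskip

{\bf Ostrowski's Theorem:}\medskip

{\it Let $1\le p\le\infty$, $1/p+1/q=1$ and $0\le\theta\le1$. Every $\lambda\in\sigma(A)$ satisfies, for some $k$,
\begin{equation}\label{ost}
|\lambda-a_{k,k}|\le
\Big(\sum_{j\ne k}|a_{k,j}|^{\theta p}\Big)^{1/p}
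\Big(\sum_{j\ne k}|a_{j,k}|^{(1-\theta)q}\Big)^{1/q}.
\end{equation}
The sums run over the nonzero entries, with maximum norms for infinite exponents.}\bigskip

To study all theorems of this form at once, Nowosad \cite{Now} and Hoffman introduced $G$-functions (see \cite[Chapter 5]{Var}). These are the families $f=(f_1,\dots,f_n)$ of finite nonnegative functions of the off-diagonal moduli such that $|a_{k,k}|>f_k(A)$ for all $k$ forces $A$ to be nonsingular. By a theorem of Fan \cite{Fan}, on an irreducible matrix every $G$-function majorizes a family of weighted row sums. Carlson and Varga \cite{CV} described the minimal $G$-functions in these terms. Hoffman and Varga \cite{HV} studied on which entries the $f_k$ may depend, and Hoffman \cite{Hof} studied the linear $G$-functions. The weights in Fan's theorem come from a Perron vector and depend on the whole matrix. The theorem therefore does not say which formulas in the $k$-th row and column are valid radii.

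The search for inclusion regions has continued through constructions; see \cite{CKV,Var} and, recently, \cite{CMP}. Song \cite{Song} introduced $G$-function pairs and obtained 31 kinds of regions from $r$ and $c$. He asked how further conditions and regions can be constructed, pointed to (\ref{ost}) as a source of them, and asked for a theory for tensors.

In this paper we answer the converse question for \emph{local} radii. These are computed from the $k$-th row and column by a single rule, which is independent of $k$ and $n$, is invariant under renumbering the indices, and ignores zero pairs. The results are as follows.

\begin{itemize}
\item Theorem \ref{main} describes all local $G$-functions by one entropy formula.
\item Call a local radius \emph{unpaired} if it sees the row and the column as two separate unordered lists. Theorem \ref{holder} shows that every unpaired local $G$-function majorizes a product of two dual H\"older norms. If it is also homogeneous, and bounded on $2\times2$ matrices with entries in $(0,1]$, then it majorizes the radius in (\ref{ost}) for one fixed pair $(p,\theta)$ (Theorem \ref{converse}). So within this class, Ostrowski's theorem implies every other circle theorem.
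\item The pairing of $a_{k,j}$ with $a_{j,k}$ gives more. Theorem \ref{skew} provides radii in closed form that majorize no H\"older radius, and Theorem \ref{gap} shows that the gain from pairing is unbounded.
\item Theorem \ref{tensor} classifies the unpaired local $G$-functions of tensors. A range of exponents appears that is redundant for matrices.
\end{itemize}

That H\"older's inequality produces valid radii is Ostrowski's idea. Our contribution to these classifications is necessity, which to our knowledge has not been proved before. We use the variational formula of Donsker and Varadhan \cite{DV} (see \cite{FG} for matrices and tensors), linear duality, and the fact, going back to Diderrich \cite{Did}, that boundedness and the grouping rule characterize Shannon entropy. The last fact is the reason why a single exponent $p$ serves for all matrices.

The classifications do not cover radii depending on $n$, or sets such as Brauer's ovals that combine several indices. For prescribed order there is an obstacle. Brauer's set is exactly the union of the spectra of the matrices of order $n\ge3$ with given diagonal and given $r$ \cite{VK}. Theorem \ref{hard} shows that membership in the corresponding set for given $r$ and $c$ is NP-hard.

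Section 2 contains the definitions and three lemmas. The general classification is proved in Section 3 and the unpaired one in Section 4. Section 5 treats matrix eigenvalue inclusion regions, Section 6 treats tensors, and Section 7 lists remaining questions.

\section{Some concepts and lemmas}

A \emph{list} is a finite multiset, and functions are applied to lists entrywise. For a list $x$ of nonnegative numbers and $0<p\le\infty$, $\|x\|_p$ has its usual meaning, and it is $0$ if $x$ is empty. A term $s\log(\cdot)$ with $s=0$ is zero. The entropy of a probability vector is $H(s)=-\sum s_j\log s_j$. For a nonempty positive list $x$ we have Gibbs' formula
\begin{equation}\label{gibbs}
\max_s\Big\{\beta H(s)+\sum_j s_j\log x_j\Big\}=
\begin{cases}\log\|x\|_{1/\beta},&\beta>0,\\ \log\|x\|_\infty,&\beta\le0,\end{cases}
\end{equation}
where $s$ runs over the probability vectors. The spectral radius is denoted by $\rho$.

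\begin{definition}
A star is a list $\tau=\{(a_j,b_j)\}$ of pairs of nonnegative numbers, none equal to $(0,0)$. The star $\tau_k(A)$ is the list of the nonzero pairs $(|a_{k,j}|,|a_{j,k}|)$, $j\ne k$. A local radius is any function $\phi$ from stars to $[0,\infty)$. It is a local $G$-function if, for every $n\ge2$ and $A\in\mathbb C^{n\times n}$, the inequalities
\begin{equation}\label{dom}
|a_{k,k}|>\phi(\tau_k(A)),\qquad k=1,\dots,n,
\end{equation}
imply that $A$ is nonsingular.
\end{definition}

Applying the definition to $zI-A$, we see that $\phi$ is a local $G$-function if and only if, for all $A$,
\[
\sigma(A)\subseteq\Gamma(A,\phi):=\bigcup_k\{z\in\mathbb C:|z-a_{k,k}|\le\phi(\tau_k(A))\}.
\]

\begin{definition}
A local radius is unpaired if it has the form $\psi(\ba,\bb)$, where $\ba$ is the list of the nonzero $a_j$ and $\bb$ is the list of the nonzero $b_j$. A local radius is homogeneous if multiplying all $a_j,b_j$ by $\lambda>0$ multiplies it by $\lambda$.
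\end{definition}

Let $B\ge0$ have zero diagonal. A \emph{circulation} on $B$ is a matrix $[\mu_{k,j}]\ge0$ that vanishes wherever $B$ does and satisfies $\sum_j\mu_{k,j}=\sum_j\mu_{j,k}=:\mu_k$ for all $k$. The first lemma is a form of the Donsker--Varadhan formula.

\begin{lemma}\label{dv}
A local radius $\phi$ is a local $G$-function if and only if
\begin{equation}\label{circ}
\sum_{k,j}\mu_{k,j}\log\frac{b_{k,j}\mu_k}{\mu_{k,j}}\le\sum_k\mu_k\log\phi(\tau_k(B))
\end{equation}
for every $B\ge0$ with zero diagonal and every circulation $\mu$ on $B$.
\end{lemma}

\begin{proof}
Let $\phi$ be a local $G$-function. Take $d_k>\phi(\tau_k(B))$, $D=\operatorname{diag}(d_k)$ and $\rho=\rho(D^{-1}B)$. Since $\rho D-B$ is singular, $\rho<1$. Hence $x=(I-D^{-1}B)^{-1}[1,\dots,1]^T$ is positive and $Bx<Dx$. By (\ref{gibbs}) with $\beta=1$,
\[
\sum_j\mu_{k,j}\log\frac{b_{k,j}x_j\mu_k}{\mu_{k,j}}\le\mu_k\log(d_kx_k).
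\]
In the sum over $k$ the terms containing $\log x_j$ cancel. Letting $d_k$ decrease to $\phi(\tau_k(B))$ gives (\ref{circ}).

Conversely, suppose that a singular $A$ satisfies (\ref{dom}). Let $d_k=|a_{k,k}|$ and let $B$ be the off-diagonal part of $|A|$. Then $\rho=\rho(D^{-1}B)\ge1$. Choose an irreducible principal submatrix of $D^{-1}B$ with Perron root $\rho$, and extend its left and right Perron vectors $y,x$ by zeros. Then $\mu_{k,j}=y_kb_{k,j}x_j/d_k$ is a nonzero circulation with $\mu_k=\rho y_kx_k$. The left side of (\ref{circ}) equals $\sum\mu_k\log(\rho d_k)$, so (\ref{circ}) fails.
\end{proof}

The inequality $Bx<Dx$ also shows that, for a local $G$-function, (\ref{dom}) makes $A$ generalized diagonally dominant.

\begin{lemma}\label{hb}
To each element $\zeta$ of a set, attach a number $\gamma(\zeta)\in(-\infty,\infty]$ and a finitely supported integer-valued function $\partial\zeta$ on a set $\mathcal P$. Assume that
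\begin{itemize}
\item[\rm(i)] for each $\zeta$ there is $\bar\zeta$ with $\partial\bar\zeta=-\partial\zeta$;
\item[\rm(ii)] $\sum_{i=1}^N\partial\zeta_i=0$ implies $\sum_{i=1}^N\gamma(\zeta_i)\le0$, repetitions being allowed.
\end{itemize}
Then $\gamma$ is finite, and there is a linear functional $\ell$ on the finitely supported real functions on $\mathcal P$ such that $\gamma(\zeta)\le\ell(\partial\zeta)\le-\gamma(\bar\zeta)$ for all $\zeta$.
\end{lemma}

\begin{proof}
Finiteness follows from $\gamma(\zeta)+\gamma(\bar\zeta)\le0$. For given $\zeta_1,\dots,\zeta_N$, the solutions $\lambda\ge0$ of $\sum\lambda_i\partial\zeta_i=0$ form a rational polyhedral cone. This cone is generated by integer vectors, so (ii) gives $\sum\lambda_i\gamma(\zeta_i)\le0$ on it. By (i), the nonnegative combinations of the $\partial\zeta$ form a linear space. On this space put
\[
P(v)=\sup\Big\{\sum\lambda_i\gamma(\zeta_i):\lambda_i\ge0,\ \sum\lambda_i\partial\zeta_i=v\Big\}.
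\]
Then $P>-\infty$, $P(0)=0$, and $P$ is superadditive and positively homogeneous. It is finite because $P(v)+P(-v)\le0$. The Hahn--Banach theorem gives a linear $\ell\ge P$, which we extend linearly to all finitely supported functions. Now apply $\ell\ge P$ to $\partial\zeta$ and $\partial\bar\zeta$.
\end{proof}

The multiplicative group $(0,\infty)$ is abelian, hence amenable as a discrete group. We fix an invariant mean $\mean$. It is a positive linear functional on all bounded functions of $\lambda>0$, with $\mean[1]=1$, which is unchanged by the substitutions $\lambda\mapsto c\lambda$, $c>0$. The next lemma is a variant of Diderrich's theorem \cite{Did}, and we include a short proof.

\begin{lemma}\label{ent}
Let $u:[0,\infty)\to\mathbb R$ satisfy $|u(s+t)-u(s)-u(t)|\le C(s+t)$. Then there is $\kappa\in\mathbb R$ such that, for every probability vector $s$, the function in brackets below is bounded and
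\[
I(s):=\mean\Big[\lambda^{-1}\Big(u(\lambda)-\sum_ju(\lambda s_j)\Big)\Big]=\kappa H(s).
\]
\end{lemma}

\begin{proof}
Since $u(0)=0$, zero entries of $s$ may be discarded. If $s$ has length $N$, adding its entries in pairs for $\lceil\log_2N\rceil$ rounds bounds the bracket by $C\lceil\log_2N\rceil$ in modulus. If $s$ is split into blocks with sums $\pi_i$, and $s^{(i)}$ are the normalized blocks, the invariance of $\mean$ gives the grouping rule
\[
I(s)=I(\pi)+\sum_i\pi_iI(s^{(i)}).
\]
The entropy also satisfies the grouping rule and a logarithmic bound. Hence so does $J=I-\kappa H$, where $\kappa$ is chosen so that $J(\frac12,\frac12)=0$.

Grouping gives $J(s^{\otimes n})=nJ(s)$. Thus $J$ vanishes on uniform vectors whose length is a power of $2$. If $s$ is uniform of length $N$, split $s^{\otimes n}$ into $O(n)$ blocks according to the binary expansion of $N^n$. This gives $n|J(s)|=O(\log n)$, so $J(s)=0$. For an arbitrary $s$ of length $N$, split $s^{\otimes n}$ into at most $(n+1)^N$ blocks of equal entries. Again $n|J(s)|=O(\log n)$, and $J(s)=0$.
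\end{proof}

\section{Local $G$-functions}

\begin{definition}
A port is a quadruple $h=(a,b,s,t)$ of nonnegative numbers such that $(a,b)\ne(0,0)$, $s=0$ if $a=0$, and $t=0$ if $b=0$. Put $\bar h=(b,a,t,s)$ and $\lambda h=(a,b,\lambda s,\lambda t)$. A gauge is a real function $\omega$ on ports with
\[
\omega(\bar h)=-\omega(h),\qquad\omega(\lambda h)=\lambda\omega(h)\quad(\lambda>0).
\]
For $\alpha\in\mathbb R$, a gauge $\omega$ and a star $\tau=\{(a_j,b_j)\}$, define $\phi_{\alpha,\omega}(\tau)\in[0,\infty]$ by
\begin{equation}\label{formula}
\log\phi_{\alpha,\omega}(\tau)=\sup_{s,t}\sum_j\Big[\alpha s_j\log\frac{a_j}{s_j}+(1-\alpha)t_j\log\frac{b_j}{t_j}+\omega(a_j,b_j,s_j,t_j)\Big].
\end{equation}
Here $s,t$ run over the probability vectors for which all $(a_j,b_j,s_j,t_j)$ are ports. If there are none, then $\phi_{\alpha,\omega}(\tau)=0$.
\end{definition}

For $\omega=0$ and $0\le\alpha\le1$, (\ref{gibbs}) turns (\ref{formula}) into Ostrowski's radius $r_k^\alpha c_k^{1-\alpha}$ whenever $r_kc_k>0$. Our main theorem says that every local $G$-function is accounted for by this formula.

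\begin{theorem}\label{main}
A local radius $\phi$ is a local $G$-function if and only if $\phi\ge\phi_{\alpha,\omega}$ for some $\alpha\in\mathbb R$ and some gauge $\omega$.
\end{theorem}

\begin{proof}
We begin with sufficiency. Let $\mu$ be a circulation on $B$. For each $k$ with $\mu_k>0$, take $s_j=\mu_{k,j}/\mu_k$ and $t_j=\mu_{j,k}/\mu_k$ in (\ref{formula}). Multiply by $\mu_k$ and sum over $k$. Since $\omega(a,b,0,0)=0$, indices with $\mu_k=0$ may be included, and the terms $\omega(b_{k,j},b_{j,k},\mu_{k,j},\mu_{j,k})$ cancel in pairs. The coefficients of $\alpha$ and of $1-\alpha$ are both equal to
\[
\sum_{k,j}\mu_{k,j}\log\frac{b_{k,j}}{\mu_{k,j}}+\sum_k\mu_k\log\mu_k,
\]
which is the left side of (\ref{circ}). So Lemma \ref{dv} applies.

Now let $\phi$ be a local $G$-function. A \emph{loaded star} is a list $\zeta$ of ports $h_j=(a_j,b_j,s_j,t_j)$ with $\sum s_j=\sum t_j=:|\zeta|$. Its underlying star is $\tau=\{(a_j,b_j)\}$. Put $\bar\zeta=\{\bar h_j\}$, $\lambda\zeta=\{\lambda h_j\}$ and
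\[
\gamma(\zeta)=\sum_js_j\log\frac{a_j|\zeta|}{s_j}-|\zeta|\log\phi(\tau),\qquad
\partial\zeta=\sum_j(\delta_{h_j}-\delta_{\bar h_j}),
\]
where $\delta_h$ is the indicator function of $h$. Then $\gamma(\lambda\zeta)=\lambda\gamma(\zeta)$ and $\partial\bar\zeta=-\partial\zeta$.

\medskip
\emph{Step 1: assembling stars into a matrix.} We verify condition (ii) of Lemma \ref{hb} by a cyclic covering construction. Let $\sum_{i=1}^N\partial\zeta_i=0$, where we may assume that some port occurs. Number all occurrences of ports as $h_x$, $x\in\mathbb Z_L$, with $h_x$ belonging to $\zeta_{i(x)}$. Each port $h$ occurs as often as $\bar h$, so there is a permutation $\pi$ of $\mathbb Z_L$ with $h_{\pi(x)}=\bar h_x$.

We define $B$ and $\mu$ on the index set $\{1,\dots,N\}\times\mathbb Z_L\times\{0,1\}$. For $x,g\in\mathbb Z_L$, put
\[
(b_{k,j},b_{j,k},\mu_{k,j},\mu_{j,k})=h_x,\qquad k=(i(x),g,0),\quad j=(i(\pi(x)),g+x,1).
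\]
All other entries are zero. The pair $(k,j)$ determines $x$ and $g$, so no entry is defined twice, and the diagonal is zero. The ports at $(i,g,0)$ are the $h_x$ with $i(x)=i$. The ports at $(i,g,1)$ are the $\bar h_x=h_{\pi(x)}$ with $i(\pi(x))=i$. In both cases they form $\zeta_i$. Hence $\mu$ is a circulation on $B$, and (\ref{circ}) reads $2L\sum_i\gamma(\zeta_i)\le0$.

\medskip
\emph{Step 2: duality.} Take $\ell$ from Lemma \ref{hb} and put $V(h)=\ell(\delta_h-\delta_{\bar h})$. Then $V(\bar h)=-V(h)$ and
\begin{equation}\label{dual}
\gamma(\zeta)\le\sum_jV(h_j)\le-\gamma(\bar\zeta).
\end{equation}
The function $\gamma$ is finite, and entropy is bounded on vectors of fixed length. Therefore
\begin{equation}\label{bound}
\Big|\sum_jV(h_j)\Big|\le C_\tau|\zeta|,
\end{equation}
where $C_\tau$ depends only on the underlying star.

\medskip
\emph{Step 3: averaging over scales.} Put $u(s)=V(1,0,s,0)$, so that $V(0,1,0,s)=-u(s)$. Apply (\ref{bound}) to the loaded stars
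\begin{gather*}
\{(1,0,s,0),\ (1,0,t,0),\ (0,1,0,s+t)\},\\
\{(a,b,s,t),\ (1,0,t,0),\ (0,1,0,s)\}.
\end{gather*}
The first shows that $u$ satisfies the hypothesis of Lemma \ref{ent}. Let $\kappa$ be the resulting constant. The second shows that, for $h=(a,b,s,t)$,
\[
R(h):=V(h)-u(s)+u(t)\quad\text{satisfies}\quad|R(h)|\le C_{a,b}(s+t).
\]
So $\omega_0(h)=\mean[\lambda^{-1}R(\lambda h)]$ is defined. It is a gauge, because $R(\bar h)=-R(h)$ and $\mean$ is invariant.

Let $|\zeta|=1$. Applying (\ref{dual}) to $\lambda\zeta$ gives
\[
\gamma(\zeta)\le\lambda^{-1}\sum_j\big(R(\lambda h_j)+u(\lambda s_j)-u(\lambda t_j)\big).
\]
Taking the mean and using Lemma \ref{ent}, we get $\gamma(\zeta)\le\sum\omega_0(h_j)-\kappa H(s)+\kappa H(t)$. With $\alpha=1+\kappa$, this is
\[
\log\phi(\tau)\ge\sum_js_j\log a_j+\alpha H(s)+(1-\alpha)H(t)-\sum_j\omega_0(h_j).
\]
The right side is the sum in (\ref{formula}) for the gauge
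\[
\omega(h)=(1-\alpha)(s\log a-t\log b)-\omega_0(h).
\]
Neither $\alpha$ nor $\omega$ depends on $\zeta$. Hence $\phi\ge\phi_{\alpha,\omega}$.
\end{proof}

\section{Unpaired criteria for generalized diagonally dominant matrices}

For unpaired radii the supremum in (\ref{formula}) can be evaluated. Given $1\le p\le\infty$, $1/p+1/q=1$ and any function $w:(0,\infty)\to(0,\infty)$, define the \emph{H\"older radius}
\[
\psi_{p,w}(\ba,\bb)=\Big\|\frac{\ba}{w(\ba)}\Big\|_p\,\|w(\bb)\|_q.
\]

\begin{theorem}\label{holder}
An unpaired local radius $\psi$ is a local $G$-function if and only if $\psi\ge\psi_{p,w}$ for some $p$ and $w$. The $\psi_{p,w}$ are exactly the minimal elements of the set of unpaired local $G$-functions.
\end{theorem}

\begin{proof}
For the gauge
\begin{equation}\label{lin}
\omega(a,b,s,t)=s\log\frac{a^{1-\alpha}}{w(a)}-t\log\frac{b^{1-\alpha}}{w(b)},
\end{equation}
the sum in (\ref{formula}) equals
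\begin{equation}\label{split}
\alpha H(s)+\sum_js_j\log\frac{a_j}{w(a_j)}+(1-\alpha)H(t)+\sum_jt_j\log w(b_j).
\end{equation}
If $\alpha=1/p$, then $\phi_{\alpha,\omega}=\psi_{p,w}$ by (\ref{gibbs}). Sufficiency now follows from Theorem \ref{main}.

Conversely, let $\psi\ge\phi_{\alpha,\omega}$, and put $w(a)=a^{1-\alpha}\exp(-\omega(a,0,1,0))$. By homogeneity and antisymmetry, (\ref{lin}) holds on all ports with $ab=0$. Given nonempty lists $\ba,\bb$, use the star formed by the pairs $(a,0)$, $a\in\ba$, and $(0,b)$, $b\in\bb$. It follows that $\log\psi(\ba,\bb)$ is at least the maximum of (\ref{split}). For $0\le\alpha\le1$ this gives $\psi\ge\psi_{p,w}$ with $p=1/\alpha$. Since $\|x\|_{p'}\ge\|x\|_1$ for $p'<1$, it gives $\psi\ge\psi_{1,w}$ when $\alpha>1$, and $\psi\ge\psi_{\infty,w}$ when $\alpha<0$. If a list is empty, the inequality is trivial.

For minimality it remains to show that $\psi_{p',w'}\le\psi_{p,w}$ implies equality. One-element lists give $w'(b)/w'(a)\le w(b)/w(a)$ for all $a,b>0$, so $w'/w$ is constant. Lists of ones give $1/p'\le1/p$ and $1-1/p'\le1-1/p$, so $p'=p$.
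\end{proof}

Denote the radius in (\ref{ost}) by
\[
O_{p,\theta}(\ba,\bb)=\|\ba^\theta\|_p\,\|\bb^{1-\theta}\|_q.
\]
It is the H\"older radius with $w(x)=x^{1-\theta}$. We now prove the converse of Ostrowski's theorem.

\begin{theorem}\label{converse}
Let $\psi$ be an unpaired homogeneous local radius whose values $\psi(a,b)$ on one-element lists are bounded for $a,b\in(0,1]$. Then $\psi$ is a local $G$-function if and only if $\psi\ge O_{p,\theta}$ for some $p\in[1,\infty]$ and $\theta\in[0,1]$.
\end{theorem}

\begin{proof}
Only necessity needs proof. Let $\psi\ge\psi_{p,w}$. By homogeneity we also have $\psi\ge\psi_{p,w_\lambda}$ for every $\lambda>0$, where $w_\lambda(x)=w(\lambda x)/w(\lambda)$. One-element lists give
\[
x/\psi(x,1)\le w_\lambda(x)\le\psi(1,x).
\]
Hence $\chi(x)=\mean[\log w_\lambda(x)]$ is defined. From $w_\lambda(xy)=w_{\lambda y}(x)w_\lambda(y)$ we get $\chi(xy)=\chi(x)+\chi(y)$. The expression (\ref{split}) is affine in $\log w$, so taking its mean for fixed $s,t$ shows that $\psi\ge\psi_{p,\exp\chi}$.

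The boundedness assumption shows that $\chi(x)$ and $\log x-\chi(x)$ are bounded above on $(0,1]$. Replacing $x$ by $x^n$ and letting $n\to\infty$, we obtain $\log x\le\chi(x)\le0$ there. Thus $\chi$ is a monotone homomorphism, and $\chi(x)=(1-\theta)\log x$ with $0\le\theta\le1$.
\end{proof}

For radii built from $r$ and $c$ alone, neither homogeneity nor boundedness is needed.

\begin{corollary}\label{rc}
Let $\Phi:[0,\infty)^2\to[0,\infty)$ be any function. The radii $\Phi(r_k,c_k)$ form a $G$-function in every order if and only if there is $\alpha\in[0,1]$ such that $\Phi(x,y)\ge x^\alpha y^{1-\alpha}$ for all $x,y>0$.
\end{corollary}

\begin{proof}
The inequality says that the radius majorizes $O_{1/\alpha,\alpha}$, so it is sufficient. Conversely, let the radius majorize $\psi_{p,w}$. For small $\varepsilon>0$, split each of $x$ and $y$ into parts equal to $\varepsilon$ and at most one smaller part. Then
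\[
\Phi(x,y)\ge\varepsilon\lfloor x/\varepsilon\rfloor^{1/p}\lfloor y/\varepsilon\rfloor^{1/q}.
\]
Let $\varepsilon\to0$.
\end{proof}

\section{Matrix eigenvalue inclusion regions}

Theorem \ref{converse} identifies the best region obtainable from the radii that it covers.

\begin{corollary}
For every $A$, the intersection of the sets $\Gamma(A,\psi)$, over all local $G$-functions satisfying the hypotheses of Theorem \ref{converse}, is
\[
\bigcap_{1\le p\le\infty,\ 0\le\theta\le1}\Gamma(A,O_{p,\theta}).
\]
\end{corollary}

We now use the pairing. The obvious way is to let the weight of an entry depend on the opposite entry. For a positive function $w(a,b)$, this gives the \emph{paired H\"older radius}
\begin{equation}\label{ph}
\Big\|\Big(\frac{a_j}{w(a_j,b_j)}\Big)_{a_j>0}\Big\|_p\ \big\|(w(b_j,a_j))_{b_j>0}\big\|_q.
\end{equation}
It is a local $G$-function by Theorem \ref{main}: replace $w(a),w(b)$ in (\ref{lin}) by $w(a,b),w(b,a)$. These gauges are still linear in $(s,t)$. The next two theorems show that the radii (\ref{ph}) do not account for all local $G$-functions.

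\begin{theorem}\label{skew}
Let $S:[0,\infty)^2\to\mathbb R$ satisfy $S(b,a)=-S(a,b)$ and $S(a,0)=0$. Then
\[
\phi_S(\tau)=\sum_jS(a_j,b_j)+\Big(\sum_ja_j\Big)^{1/2}\Big(\sum_jb_j+\sum_{a_j>0}\frac{S(a_j,b_j)^2}{a_j}\Big)^{1/2}
\]
is a local $G$-function. If $S\not\equiv0$, it majorizes no paired H\"older radius.
\end{theorem}

\begin{proof}
The Cauchy--Schwarz inequality gives $\phi_S\ge0$. Suppose that $A$ satisfies (\ref{dom}) for $\phi_S$ and that $Az=0$ with $z\ne0$. Put $x=|z|$, $b_{k,j}=|a_{k,j}|$ and $S_{k,j}=S(b_{k,j},b_{j,k})$. With sums over the $j\ne k$ for which $b_{k,j}>0$, put
\[
T_k=\sum_j\frac{S_{k,j}^2}{b_{k,j}},\qquad Q_k=\sum_jb_{k,j}\Big(x_j-\frac{S_{k,j}}{b_{k,j}}x_k\Big)^2.
\]
The $k$-th equation and the Cauchy--Schwarz inequality give
\[
\Big(|a_{k,k}|-\sum_jS_{k,j}\Big)x_k\le(r_kQ_k)^{1/2}.
\]
Hence $Q_k\ge(c_k+T_k)x_k^2$, strictly if $x_k>0$. But $\sum_{k,j}S_{k,j}x_kx_j=0$, so $\sum Q_k=\sum(c_k+T_k)x_k^2$. This contradiction proves the first assertion.

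Suppose now that $\phi_S$ majorizes (\ref{ph}), normalized by $w(1,0)=1$. Let $\tau_{N,M}$ consist of $N$ pairs $(1,0)$ and $M$ pairs $(0,1)$. These stars give $N^{1/p}M^{1/q}\le\sqrt{NM}$ for $N,M\ge1$, so $p=2$. Choose $a,b>0$ with $S(a,b)=-\delta<0$, and put $\xi=a/w(a,b)$ and $\eta=w(b,a)$. Adjoining $(b,a)$ to $\tau_{0,M}$ and letting $M\to\infty$ gives $b/\eta\le\sqrt b$, that is, $\eta^2\ge b$. Adjoining $(a,b)$ to $\tau_{N,M}$ gives
\[
\sqrt{(N+\xi^2)(M+\eta^2)}\le-\delta+\sqrt{(N+a)(M+b+\delta^2/a)}.
\]
Subtract $\sqrt{NM}$, and let $N,M\to\infty$ with $\sqrt{M/N}\to y:=\delta/a$. We obtain
\[
\xi^2y+\eta^2/y\le-2\delta+ay+(b+\delta^2/a)/y=b/y,
\]
which contradicts $\eta^2\ge b$.
\end{proof}

For example, $S(a,b)=ab(a-b)/(a+b)^2$ gives a continuous homogeneous radius. So the word ``unpaired'' cannot be removed from Theorem \ref{converse}.

\begin{theorem}\label{gap}
For every $K>0$ there are an $8\times8$ matrix $B\ge0$ with zero diagonal and a local $G$-function $\phi$ such that $\Gamma(B,\phi)\subseteq\{|z|\le3\}$, whereas $\Gamma(B,\psi)\supseteq\{|z|\le K\}$ whenever $\psi$ is an unpaired local $G$-function or a paired H\"older radius.
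\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/2$ with $2/\varepsilon\ge K^3$. Let $\phi_0$ be the radius (\ref{ph}) with $p=2$, $w(1,2)=\varepsilon^{-1/2}$, $w(2,1)=\varepsilon^{1/2}$, and $w(a,b)=\sqrt a$ otherwise. Let $N(\tau)$ be the number of pairs $(1,2)$ in $\tau$. Define $\phi(\tau)=2$ if $\tau=\{(2,1)\}$, and $\phi(\tau)=N(\tau)+\phi_0(\tau)$ otherwise.

Let $A$ satisfy (\ref{dom}). An index with star $\{(2,1)\}$ has exactly one neighbour, and the star of that neighbour contains $(1,2)$. Eliminate all such indices. In the Schur complement only diagonal entries are changed, and $a_{k,k}$ changes by at most $N(\tau_k(A))$ in modulus. Deleting pairs does not increase $\phi_0$, so the Schur complement satisfies (\ref{dom}) for $\phi_0$ and is nonsingular. Thus $\phi$ is a local $G$-function.

Let the nonzero entries of $B$ be
\[
b_{1,2}=b_{3,4}=1/\varepsilon,\quad b_{2,3}=b_{4,1}=\varepsilon,\quad b_{k,k+4}=1,\quad b_{k+4,k}=2\quad(1\le k\le4).
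\]
The values of $\phi$ on $B$ are $2$ and $1+\sqrt{2+2\varepsilon^2}<3$. The matrix
\[
B'=\begin{bmatrix}0&1/\varepsilon&1&0\\ \varepsilon&0&0&1\\0&2&0&0\\2&0&0&0\end{bmatrix}
\]
has the same set of pairs of lists $(\ba,\bb)$ as $B$. Its cycle $1\to2\to4\to1$ gives $\rho(B')\ge(2/\varepsilon)^{1/3}\ge K$. Hence every unpaired local $G$-function takes a value at least $K$ on $B$. Finally, the value of a nonzero entry of $B$ determines the opposite entry. So on $B$ each paired H\"older radius agrees with some $\psi_{p,w}$.
\end{proof}

Step 1 in the proof of Theorem \ref{main} uses matrices of arbitrarily large order. When the order is prescribed, the problem is already hard for the data of Corollary \ref{rc}.

\begin{theorem}\label{hard}
Given a nonnegative integer matrix $A$, it is NP-hard to decide whether there is a singular complex matrix $B$ of the same order, with the same diagonal, such that $r_k(B)=r_k(A)$ and $c_k(B)=c_k(A)$ for all $k$.
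\end{theorem}

\begin{proof}
We reduce from the subset sum problem \cite{GJ}, with positive integers $s_1,\dots,s_m$ and $0<T<\sum s_i$. For integers $0\le y_i\le s_i$ with $\sum y_i=T$, let $A(y)$ have indices $0,1,\dots,m,+,-$, diagonal $(2T,2s_1,\dots,2s_m,1,1)$, and
\[
a_{0,i}=y_i,\quad a_{i,0}=4y_i,\quad a_{+,i}=s_i-y_i,\quad a_{i,-}=4(s_i-y_i)\quad(1\le i\le m).
\]
All other entries are zero. The deleted sums do not depend on $y$. In particular,
\[
(r_0,c_0)=(T,4T),\qquad(r_i,c_i)=(4s_i,s_i),\qquad c_+=r_-=0,
\]
so $a_{k,k}^2=r_kc_k$ for $0\le k\le m$. Let $A=A(y)$ for a greedily chosen $y$.

If some subset sums to $T$, choose $y$ with all $y_i\in\{0,s_i\}$. Then $A(y)$ is singular, since its determinant has the factor $2T-\sum2y_i^2/s_i=0$.

Conversely, let $B$ have the prescribed data, and let $Bz=0$ with $x=|z|\ne0$. Then $x_-=0$, and row $+$ shows that $K=\{0\le k\le m:x_k>0\}$ is nonempty. For $k\in K$, the Cauchy--Schwarz inequality and $c_+=0$ give
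\[
c_kx_k^2\le\frac1{r_k}\Big(\sum_{j\ne k}|b_{k,j}|x_j\Big)^2\le\sum_{j\in K\setminus\{k\}}|b_{k,j}|x_j^2.
\]
The right sides sum to at most $\sum_{j\in K}c_jx_j^2$, so equality holds throughout. This has two consequences. First, the nonzero entries of the columns in $K$ lie in rows in $K$. Second, if $k\in K$, $j\ne k$ and $b_{k,j}\ne0$, then $j\in K$ and $x_j=a_{k,k}x_k/r_k$. This value is $2x_0$ for $k=0$ and $x_k/2$ otherwise.

Hence the minimum of $x$ on $K$ is attained only at $0$. An index attaining the maximum has a nonzero off-diagonal entry in its column, necessarily in row $0$, so the maximum is $2x_0$. Therefore a row $i\in K\setminus\{0\}$ has its only nonzero off-diagonal entry in column $0$. It follows that $4T=c_0=\sum_{i\in K\setminus\{0\}}4s_i$.
\end{proof}

\section{Tensor eigenvalue inclusion regions}

Fix an order $m\ge3$ and put $\nu=m-1$. For a complex tensor $\mathcal A=[a_{i_1\cdots i_m}]$, write $(\mathcal Az^\nu)_k=\sum a_{ki_2\cdots i_m}z_{i_2}\cdots z_{i_m}$. An entry is off-diagonal if its indices are not all equal. At the index $k$, let $\ba_l$ be the list of the moduli of the nonzero off-diagonal entries with $i_l=k$.

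\begin{definition}
A function $\psi(\ba_1,\dots,\ba_m)$ with values in $[0,\infty)$ is an unpaired local tensor $G$-function if, in every dimension, the inequalities $|a_{k\cdots k}|>\psi(\ba_1,\dots,\ba_m)$ at all indices $k$ imply that $\mathcal Az^\nu=0$ only for $z=0$.
\end{definition}

Equivalently, the discs with centres $a_{k\cdots k}$ and these radii contain all eigenvalues in the sense of \cite{Qi}, that is, all $\lambda$ with $(\mathcal Az^\nu)_k=\lambda z_k^\nu$ for some $z\ne0$ and all $k$.

\begin{theorem}\label{tensor}
A function $\psi$ with values in $[0,\infty)$ is an unpaired local tensor $G$-function if and only if there are $q\in(0,\infty]$ and positive functions $w_2,\dots,w_m$ on $(0,\infty)$ such that
\begin{equation}\label{ten}
\psi(\ba_1,\dots,\ba_m)\ge\Big\|\frac{\ba_1}{w(\ba_1)}\Big\|_p\cdot\nu^{-1/q}\big\|\big(w_2(\ba_2),\dots,w_m(\ba_m)\big)\big\|_q.
\end{equation}
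Here $w=(w_2\cdots w_m)^{1/\nu}$, $1/p=\max\{0,1-1/q\}$, and the lists in the last norm are concatenated.
\end{theorem}

\begin{proof}
For sufficiency, write the right side of (\ref{ten}) at $k$ as $U_k\cdot W_k$. Suppose that $|a_{k\cdots k}|>U_kW_k$ for all $k$ and that $\mathcal Az^\nu=0$ with $z\ne0$. Put $y_k=|z_k|^\nu$. For a nonzero off-diagonal entry of modulus $a$ at the position $e=(i_1,\dots,i_m)$, put $Y_e=\prod_{l\ge2}(w_l(a)y_{i_l})^{1/\nu}$. H\"older's inequality, together with $\|\cdot\|_1\le\|\cdot\|_q$ when $q<1$, gives
\[
|a_{k\cdots k}|\,y_k\le U_k\|(Y_e)_{i_1=k}\|_q.
\]
So $W_ky_k<\|(Y_e)_{i_1=k}\|_q$ whenever $y_k>0$, and therefore $\|(W_ky_k)_k\|_q<\|Y\|_q$. The reverse inequality $\|Y\|_q\le\|(W_ky_k)_k\|_q$ is clear for $q=\infty$. For finite $q$ it follows by summing $Y_e^q\le\nu^{-1}\sum_{l\ge2}(w_l(a)y_{i_l})^q$. This is a contradiction.

For necessity we carry out the three steps of Theorem \ref{main}. A port is now a triple $(l,a,s)$ with $1\le l\le m$, $a>0$ and load $s\ge0$. A loaded star $\zeta$ is a list of ports in which the loads with $l=1$ sum to a number $|\zeta|$ and the other loads sum to $\nu|\zeta|$. It determines lists $\ba_1,\dots,\ba_m$. Put
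\begin{align*}
\gamma(\zeta)&=\sum_{(1,a,s)\in\zeta}s\log\frac{a|\zeta|}{s}-|\zeta|\log\psi(\ba_1,\dots,\ba_m),\\
\partial\zeta&=\sum_{(l,a,s)\in\zeta}\Big(m\delta_{(l,a,s)}-\sum_{l'=1}^m\delta_{(l',a,s)}\Big).
\end{align*}
Replacing each port $(l,a,s)$ by the $\nu$ ports $(l',a,s)$, $l'\ne l$, gives a loaded star $\bar\zeta$ with $|\bar\zeta|=\nu|\zeta|$ and $\partial\bar\zeta=-\partial\zeta$.

\medskip
\emph{Step 1.} Let $\sum_{i=1}^N\partial\zeta_i=0$. The occurring ports can be arranged in groups $\{(l,a_x,s_x):1\le l\le m\}$, $x=1,\dots,L-1$, with the $l$-th member belonging to $\zeta_{i(x,l)}$. Define a tensor $\mathcal B\ge0$ on the index set $\{1,\dots,N\}\times\mathbb Z_L$ by placing $a_x$, with load $s_x$, at the positions
\[
\big((i(x,1),g),\ (i(x,2),g+x),\ \dots,\ (i(x,m),g+x)\big),\qquad g\in\mathbb Z_L.
\]
These positions are distinct and off-diagonal, and the ports at $k=(i,g)$ form $\zeta_i$.

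Choose $d_k$ larger than the value of $\psi$ at $k$, and divide the entries with first index $k$ by $d_k$. The spectral radius of this nonnegative tensor is an eigenvalue \cite[Theorem 3]{FG}. As in Lemma \ref{dv}, it is therefore less than $1$. By the same theorem it equals $\inf_{z>0}\max_k(\mathcal Bz^\nu)_k/(d_kz_k^\nu)$. So some $z>0$ satisfies $(\mathcal Bz^\nu)_k\le d_kz_k^\nu$ for all $k$. Writing $a_e,s_e$ for the entry and the load at $e$, (\ref{gibbs}) gives
\[
\sum_{e:\,i_1=k}s_e\log\frac{a_ez_{i_2}\cdots z_{i_m}|\zeta_i|}{s_e}\le|\zeta_i|\log(d_kz_k^\nu),\qquad k=(i,g).
\]
The terms containing $\log z_j$ cancel in the sum over $k$. Letting the $d_k$ decrease gives $\sum\gamma(\zeta_i)\le0$.

\medskip
\emph{Step 2.} Lemma \ref{hb} gives a function $V$ on ports with $\sum_{l=1}^mV(l,a,s)=0$ and
\[
\gamma(\zeta)\le\sum_{h\in\zeta}V(h)\le-\gamma(\bar\zeta).
\]
The middle sum is thus $O(|\zeta|)$, with a constant depending only on $\ba_1,\dots,\ba_m$.

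\medskip
\emph{Step 3.} Put $u(s)=V(1,1,s)$. The stars $\{(1,a,s),(l,b,\nu s)\}$, $l\ge2$, show that $V(l,b,\nu s)+u(s)$ and $V(1,a,s)-u(s)$ are $O(s)$ for fixed $a,b$. The stars $\{(1,1,s),(1,1,t),(2,1,\nu(s+t))\}$ then show that Lemma \ref{ent} applies to $u$. Write its constant as $\kappa=-\beta$. Define
\begin{align*}
g_1(a)&=\mean[\lambda^{-1}(V(1,a,\lambda)-u(\lambda))],\\
g_l(a)&=\mean[\lambda^{-1}(V(l,a,\nu\lambda)+u(\lambda))],\qquad l\ge2.
\end{align*}
By Lemma \ref{ent}, $\mean[\lambda^{-1}(u(\nu\lambda)-\nu u(\lambda))]=-\nu\beta\log\nu$. Taking the mean of $\lambda^{-1}\sum_lV(l,a,\nu\lambda)=0$ therefore yields
\[
\nu g_1+\sum_{l\ge2}g_l=\nu\beta\log\nu.
\]
So if $w_l=\nu^\beta\exp(-g_l)$ for $l\ge2$, then $w=\exp g_1$.

Let $\zeta$ consist of ports $(1,a_j,s_j)$ and $(l_i,b_i,\nu t_i)$, $l_i\ge2$, where $s,t$ are probability vectors. The mean of $\gamma(\zeta)\le\lambda^{-1}\sum_{h\in\lambda\zeta}V(h)$ gives
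\[
\log\psi\ge(1-\beta)H(s)+\sum_js_j\log\frac{a_j}{w(a_j)}+\beta H(t)+\sum_it_i\log w_{l_i}(b_i)-\beta\log\nu.
\]
Maximize by (\ref{gibbs}). If $\beta\ge0$, we obtain (\ref{ten}) with $q=1/\beta$. If $\beta<0$, we obtain it with $q=\infty$, because $\|\cdot\|_{1/(1-\beta)}\ge\|\cdot\|_1$ and $\nu^{-\beta}\ge1$. If either norm in (\ref{ten}) is over an empty list, there is nothing to prove.
\end{proof}

The exponents $q<1$ cannot be omitted. Suppose that the radius with exponent $q$ and all $w_l=1$ majorizes a radius in (\ref{ten}) with exponent $q'$. Take $\ba_1=\ba_l=\{1\}$ with the other lists empty, and multiply the resulting inequalities over $l\ge2$. This gives $\nu^{-1/q}\ge\nu^{-1/q'}$, so $q'\le q$.

\section{Conclusion}

We have described all circle theorems whose radii are finite, are valid in every order, and come from one symmetric rule applied to the nonzero pairs of moduli in a row and its column. For unpaired rules, H\"older's inequality yields all of them. For unpaired rules that are homogeneous and satisfy the boundedness condition, Ostrowski's family is already complete. Further local radii of interest must therefore be inhomogeneous, unbounded near zero, or sensitive to the pairing, as in Theorem \ref{skew}.

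Several questions remain. We have not determined which pairs $(\alpha,\omega)$ give minimal local $G$-functions, or whether $\alpha$ in Theorem \ref{main} can always be chosen in $[0,1]$. It would also be interesting to classify the rules that see the neighbouring rows, and those that use the arguments of the entries as well as their moduli.

\end{document}
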